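# A Short Proof of the Characterization of the Optimal Domain-Invariant Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier intended for new domains should use features whose relation to the response is the same in every domain. Lingjærde et al. [2026] call a feature set optimal if it is domain-invariant, minimal and sufficient. Their main theorem states that a faithful causal graph has exactly one such set, and gives a formula for it. We prove this theorem by showing that all three conditions can be read from one separation criterion, which we derive from the definition of d-separation. Existence and uniqueness follow together, with a single argument about blocked paths. The proof is about a third as long as the original and closes a gap in its uniqueness step.

## 1 INTRODUCTION

A feature can predict a response well in the training domains and still mislead a classifier elsewhere. Causal approaches to this problem look for feature sets given which the response is independent of the domain [Peters et al., 2016, Rojas-Carulla et al., 2018]. There are usually many such sets, so a rule is needed for choosing among them.

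Pfister et al. [2021] introduced the *stable blanket* for this purpose. They described it graphically and proved that it is optimal for regression among generalizable sets. Kühne et al. [2026] strengthened this risk guarantee, and Xiang [2026] studied the blanket under hidden variables and cycles. Lingjærde et al. [2026] define optimality through three conditional independence requirements. Their Theorem 1 identifies the unique solution, which coincides with the stable blanket. To our knowledge, theirs is the only published proof of this statement. It checks each requirement by its own case analysis and then uses a fourth for uniqueness.

In this paper, we give a simpler proof of the full theorem. First, we observe that each requirement asks whether some set of variables can be dropped without losing information about the response. Second, we answer this question once, treating the domain variable like any other variable. Third, we test sufficiency against the largest invariant set, which makes a separate uniqueness argument unnecessary. The underlying graphical facts are known in other forms and are credited in Section 3.2; our contribution is the shorter route to the theorem. The complete proof, including those facts, is in Sections A.1 and A.2.

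## 2 PROBLEM STATEMENT

Let $Y$ be a categorical response, $X=\{X_1,\dots,X_p\}$ a set of features and $Z$ a categorical domain variable, with joint distribution $P$. We identify a set of features with the corresponding random vector.

### 2.1 OPTIMAL FEATURE SETS

The following definition is due to Lingjærde et al. [2026].

**Definition 1** (Optimal domain-invariant set)**.** *A set $S\subseteq X$ is an optimal domain-invariant set if it is*

1. *invariant: $Y\perp_P Z\mid S$;*
2. *minimal: $Y\not\perp_P W\mid S\setminus W$ for every nonempty $W\subseteq S$;*
3. *sufficient: $Y\perp_P W\mid S$ for every $W\subseteq X\setminus S$ such that $S\cup W$ is invariant.*

The original writes condition 3 as the equivalent disjunction. It leaves "nonempty" implicit in condition 2, which no set could satisfy otherwise.

### 2.2 THE CAUSAL SETTING

**Assumption 1.** *$P$ is induced by a structural causal model (SCM) without latent confounding, whose graph $G$ is a directed acyclic graph (DAG) on $X\cup\{Y,Z\}$. The node $Z$ has no parents and is not a parent of $Y$.*

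We write $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{Desc}$ for the parents, children and descendants of a node or set. Each node counts as its own descendant. A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. An interior node is a *collider* if both of its edges on the path point into it. A path is *active given $S$* if every collider has a descendant in $S$ and no other interior node lies in $S$.

For disjoint $S,W\subseteq X\cup\{Z\}$, the d-separation $Y\perp_G W\mid S$ means that no path from $Y$ to $W$ is active given $S$. In an SCM as above, d-separation implies conditional independence [Lauritzen et al., 1990, Pearl, 2009]. This is the only external result we use. Faithfulness is by definition the converse, so for a faithful $P$,

$$Y\perp_P W\mid S\iff Y\perp_G W\mid S. \tag{1}$$

Define

$$D=\mathrm{Desc}_{\mathrm{Ch}_Y\cap\mathrm{Ch}_Z},\qquad A=X\setminus D,\qquad C=\mathrm{Ch}_Y\setminus D.$$

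**Theorem 1** (Lingjærde et al., 2026, Theorem 1)**.** *Suppose that Assumption 1 holds and that $P$ is faithful to $G$. Then there is exactly one optimal domain-invariant set, namely*

$$M=\mathrm{Pa}_Y\cup C\cup(\mathrm{Pa}_C\setminus\{Y\}).$$

*Proof.* The sets that are both invariant and sufficient are those with $M\subseteq S\subseteq A$, and among them only $M$ is minimal. See Section A.2. □

The three parts of $M$ are the sets denoted $\mathrm{Pa}_Y$, $\overline{\mathrm{Ch}}_Y$ and $\overline{\mathrm{Sp}}_Y$ in the original, so $M$ is the set $S_G^*$ defined there.

The proof also yields the identifiability result of Lingjærde et al. [2026, Corollary 1]. They call a distribution *$Y$-faithful* if the forward implication in (1) holds whenever $S\subseteq X$ and either $W\subseteq X$ or $W=\{Z\}$.

**Corollary 1** (Identifiability)**.** *Theorem 1 holds with $Y$-faithfulness in place of faithfulness. In particular, let $P_{\mathrm{train}}$ be obtained from the SCM by changing the distribution of $Z$. If $P_{\mathrm{train}}$ is $Y$-faithful to $G$, then it determines $M$.*

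*Proof.* See Section A.3. □

## 3 A SINGLE SEPARATION CRITERION

### 3.1 THE CRITERION

Invariance asks whether $Z$ can be dropped from $S\cup\{Z\}$. Minimality asks whether $W$ can be dropped from $S$, and sufficiency asks whether $W$ can be dropped from $S\cup W$. Part (ii) of the next lemma answers all three questions, and part (i) confines the candidates to $A$.

**Lemma 1** (Separation criterion)**.** *Under Assumption 1, we have $M\subseteq A$, and the following hold.*

*(i) If $S\subseteq X$ and $Y\perp_G Z\mid S$, then $S\subseteq A$.*

*(ii) If $S$ and $W$ are disjoint and $M\subseteq S\cup W\subseteq A\cup\{Z\}$, then*

$$Y\perp_G W\mid S\iff M\subseteq S. \tag{2}$$

*Proof.* See Section A.1. □

Informally, once $D$ is set aside, a group of variables can be dropped from a set containing $M$ exactly when $M$ stays intact.

### 3.2 COMPARISON WITH EARLIER ARGUMENTS

Table 1 compares the two proofs. Ours never uses the Markov blanket of $Y$ in the full graph. It therefore has no need to track discarded spouses or to locate a candidate set relative to that blanket, which accounts for much of the original case analysis.

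Table 1: Structure of the two proofs of Theorem 1.

| Step | Lingjærde et al. [2026, Section A.1] | This paper |
|---|---|---|
| Invariance | Five types of path | (2) with $W=\{Z\}$ |
| Sufficiency | Sets inside, outside and straddling the Markov blanket, with subcases | Lemma 1(i) and (2) |
| Minimality | Two cases for one feature, then an extension to sets | (2) for the pair $S\setminus W$, $W$ |
| Uniqueness | A split of the candidate into three parts, each argued separately | No further argument |

The set $A$ and the formula for $M$ go back to Pfister et al. [2021, Definition 3.4 and Theorem 3.5]. Lemma 1(i) appears in Gamella and Heinze-Deml [2020, Lemma 2]. Lemma 1(ii) is a form of the Markov blanket property [Pearl, 1988] for the graph with $D$ deleted, and its proof adapts the classical argument for that property. Cohen and Parmentier [2019] prove an equivalence of the same kind for blankets within arbitrary node sets.

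One could also assemble a proof of Theorem 1 from the stable blanket literature. This would take Lemma 1(i), the description of the stable blanket, the invariance of that blanket, and rules such as composition and weak union to pass to other conditioning sets and to groups of features. In (2), both sets vary and $W$ may contain $Z$, so one short path argument replaces the last three ingredients.

**Remark 1 - Adding Features One at a Time** Our proof applies sufficiency to the whole set $A\setminus S$. The original uniqueness argument applies it only to single features, asserting that any member of $M\setminus S$ is informative given $S$ and can be added without breaking invariance. Single features are not enough. Consider a distribution faithful to

$$Z\to X_1\to X_2\leftarrow Y,$$

where $M=\{X_1,X_2\}$. The empty set is invariant and minimal. It also satisfies condition 3 for each singleton, since $X_1$ is independent of $Y$ and $\{X_2\}$ is not invariant. Only $W=\{X_1,X_2\}$ rules it out. The choice $W=A\setminus S$ thus both shortens the argument and repairs this step.

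## 4 CONCLUSION

We have derived the existence, uniqueness and graphical form of the optimal domain-invariant set from one separation criterion, under the original assumptions. The proof also shows what each condition does: invariance excludes $D$, sufficiency then forces the inclusion of $M$, and minimality removes everything else. The restrictions on $Z$ in Assumption 1 enter only through the fact that $Y$ and $Z$ are not adjacent, so Theorem 1 remains true when $Z$ has parents among the features.

## References

Victor Cohen and Axel Parmentier. Two generalizations of Markov blankets. *arXiv preprint arXiv:1903.03538*, 2019.

Juan L. Gamella and Christina Heinze-Deml. Active invariant causal prediction: Experiment selection through stability. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

Linus Kühne, Felix Schur, and Jonas Peters. Prediction-intervention games and invariant sets. *arXiv preprint arXiv:2605.16828*, 2026.

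Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

Camilla Lingjærde, Geir Kjetil Sandve, Arnoldo Frigessi, Sylvia Richardson, and Johan Pensar. Constrained random forest for domain-generalizable classification. In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:3888–3921, 2026.

Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Judea Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, second edition, 2009.

Jonas Peters, Peter Bühlmann, and Nicolai Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society Series B*, 78(5):947–1012, 2016.

Niklas Pfister, Evan G. Williams, Jonas Peters, Ruedi Aebersold, and Peter Bühlmann. Stabilizing variable selection and regression. *The Annals of Applied Statistics*, 15(3):1220–1246, 2021.

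Mateo Rojas-Carulla, Bernhard Schölkopf, Richard Turner, and Jonas Peters. Invariant models for causal transfer learning. *Journal of Machine Learning Research*, 19(36):1–34, 2018.

Hanqing Xiang. Stable blanket with hidden variables and cycles. *arXiv preprint arXiv:2605.01856*, 2026.

# Supplementary Material

## A PROOFS

Recall that $D$ consists of the common children of $Y$ and $Z$ together with their descendants, and that

$$A=X\setminus D,\qquad C=\mathrm{Ch}_Y\setminus D,\qquad M=\mathrm{Pa}_Y\cup C\cup(\mathrm{Pa}_C\setminus\{Y\}).$$

### A.1 PROOF FOR LEMMA 1

*Proof.* By acyclicity, $D$ contains neither $Z$ nor a parent of $Y$. It contains no member of $C$, and hence no parent of one. Also $Z\notin M$, since $Z$ is not adjacent to $Y$ and their common children lie in $D$. Thus $M\subseteq A$.

**(i)** If $S$ contains a descendant of some $b\in\mathrm{Ch}_Y\cap\mathrm{Ch}_Z$, then $Y\to b\leftarrow Z$ is active given $S$.

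**(ii)** Suppose that $Y\perp_G W\mid S$. A single edge is always active, so $\mathrm{Pa}_Y\cup C$ avoids $W$ and therefore lies in $S$. Every path $Y\to c\leftarrow u$ with $c\in C$ is then active, so $\mathrm{Pa}_C\setminus\{Y\}$ also avoids $W$. Hence $M\subseteq S$.

Conversely, let $M\subseteq S$, and suppose that a path from $Y$ to $W$ is active given $S$. Every node of $M$ on the path lies in $S$, so it is interior and must be a collider. Since $\mathrm{Pa}_Y\subseteq M$, the path therefore begins $Y\to c$.

Follow the path for as long as its arrows point forward. We stop in $W$ or at a collider, so $c$ has a descendant in $W\cup S$. As $W\cup S$ avoids $D$, we get $c\notin D$, that is, $c\in C\subseteq M$. So $c$ is a collider, and the path begins $Y\to c\leftarrow u$. But then $u$ lies in $M$ and is not a collider, a contradiction. □

### A.2 PROOF FOR THEOREM 1

*Proof.* By (1), we may write $\perp$ for both $\perp_P$ and $\perp_G$. By Lemma 1(i), only subsets of $A$ can be optimal, so let $S\subseteq A$.

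**Invariance.** If $M\subseteq S$, then $S$ is invariant, by (2) with $W=\{Z\}$. In particular, $A$ is invariant.

**Sufficiency.** If $S$ is sufficient, the invariance of $A$ gives $Y\perp A\setminus S\mid S$, and so $M\subseteq S$ by (2). Conversely, let $M\subseteq S$. If $W\subseteq X\setminus S$ and $S\cup W$ is invariant, then $W\subseteq A$ by Lemma 1(i), and so $Y\perp W\mid S$ by (2). Thus $S$ is both invariant and sufficient if and only if $M\subseteq S$.

**Minimality.** Let $M\subseteq S$ and $W\subseteq S$. By (2), $Y\perp W\mid S\setminus W$ holds exactly when $W\subseteq S\setminus M$. Hence $S$ is minimal exactly when $S\setminus M$ is empty.

The three conditions therefore hold together if and only if $S=M$. □

### A.3 PROOF FOR COROLLARY 1

*Proof.* Lemma 1 concerns only the graph, and Section A.2 uses (1) only for statements covered by $Y$-faithfulness. This proves the first claim. The distribution $P_{\mathrm{train}}$ satisfies Assumption 1 with the same graph, so $M$ is the unique set satisfying Definition 1 under $P_{\mathrm{train}}$. □
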